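\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\begin{document}

\title{Short Proofs of the Equilibrium Theorems for an Adversarial Status Updating System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station updates $N\geq 2$ users according to a stationary distribution, while an adversary jams at most a fraction $\alpha$ of $T$ time slots to increase the average age. We give short, self-contained proofs of the three equilibrium theorems of Banerjee and Ulukus for this game. Without diversity, and with deterministic jamming patterns, there is no Nash equilibrium for large $T$. We derive this from Jensen's inequality and a comparison of denominators, without computing either player's best response. A single rearrangement inequality then yields the other two theorems: uniform scheduling and jamming in the middle of the horizon form a Stackelberg equilibrium without diversity, when the base station leads, and a Nash equilibrium with diversity, when the jammed sub-carrier is drawn uniformly at random. All proofs use the exact finite-horizon age.
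\end{abstract}

\section{Introduction}
A receiver that monitors a changing source needs recent data. The \emph{age of information} \cite{kaul} quantifies this need by recording how old the receiver's latest update is. Age accumulates during an outage, so the harm done by a jammer depends on when it jams as well as on how often.

Games between an updating system and a jammer have been studied with transmit powers as actions \cite{nguyen,garnaev} and with jamming durations as actions \cite{xiao}. The works closest to this paper are those of Banerjee and Ulukus \cite{adv,game,fresh}, in which the jammer erases a limited number of time slots. Reference \cite{adv} analyzes this jammer against uniform scheduling, and uses time reversal and successive shifts of blocks to show that a centered block of slots is optimal. Reference \cite{game} gives the three theorems that we prove here: the non-existence of a Nash equilibrium without diversity \cite[Thm.~3]{game}, a Stackelberg equilibrium for that model \cite[Thm.~4]{game}, and a Nash equilibrium with diversity \cite[Thm.~6]{game}. Its proofs import the optimality of centered blocks from \cite{adv}, replace the age by large-$T$ approximations, compute the best responses of both players, and solve two systems of KKT conditions. The extended version \cite{fresh} retains the shifting arguments, and poses the game with diversity over a finite horizon. We know of no other proofs.

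In this paper, we prove non-existence without finding out in which slots the adversary jams. At an equilibrium, the schedule would be uniform, and a jammed user and an unjammed user would have the same marginal age. These marginal ages are rational numbers, and for large $T$ their denominators differ. For the other two theorems, we write the age as a positive combination of sums, each of which is maximized by a centered block. We need no approximations, Lagrange multipliers or shifting arguments, and we bypass the large-$T$ best-response results \cite[Thms.~1 and 2]{game}.

Two elementary ingredients come from \cite{adv} and are proved again below: the expansion of the age over intervals \cite[Eqn.~(17)]{adv}, and the idea of moving all jamming to one user \cite[Lemma~6, Thm.~1]{adv}. Averaging over symmetries is a standard device, as is the expansion of a convex function in the functions $(k-d)^+$, familiar from majorization \cite{hlp}. Our contributions are the denominator argument and the use of these devices to replace the earlier calculations.

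\section{System Models and Problem Formulation}
We use the two models of \cite{game}. There are $N\geq2$ users and $T\geq3$ time slots. The adversary's budget is $K=\lfloor\alpha T\rfloor\geq1$, where $0<\alpha<1$, so $K\leq T-1$. The age of user $i$ starts at $v_i(1)=1$. We have $v_i(t+1)=1$ if user $i$ receives an update in slot $t$, and $v_i(t+1)=v_i(t)+1$ otherwise. The base station minimizes, and the adversary maximizes,
\begin{align}\label{eq:payoff}
\Delta=\frac{1}{NT}\sum_{i=1}^N\sum_{t=1}^T\mathbb{E}[v_i(t)].
\end{align}
The adversary does not observe the random draws of the base station. A Nash equilibrium is a pair of strategies, each of which is a best response to the other.

What happens in slot $T$ does not affect (\ref{eq:payoff}), so all sets of slots below are subsets of $J=\{1,\ldots,T-1\}$. A \emph{centered block} is a set of $K$ consecutive slots that leaves $a$ slots of $J$ on its left and $b$ on its right, with $|a-b|\leq1$. The middle block of \cite{game}, which has $a=(T-K)/2$ and $b=a-1$, is centered. Throughout, $\bm u$ is the uniform distribution on the users, and
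\begin{align*}
x=1-\frac1N .
\end{align*}

One formula serves both models. The quantity $v_i(t)-1$ counts the nonempty intervals of slots that end at $t-1$ and contain no update for user $i$. Suppose that the slots fail to update this user independently, with probability $y$ in a set $S$ and with probability $z$ outside $S$. Then $\sum_t\mathbb{E}[v_i(t)]$ equals
\begin{align}\label{eq:F}
F_S(z,y)=T+\sum_I z^{|I\setminus S|}\,y^{|I\cap S|},
\end{align}
where $I$ ranges over the nonempty intervals in $J$, and $0^0=1$.

\subsection{The Model without Diversity}
In each slot, the base station independently draws a user from a distribution $\bm p$. An action $\sigma$ of the adversary is a deterministic list of disjoint sets $S_1,\ldots,S_N$ of total size at most $K$. An update sent to user $i$ in a slot of $S_i$ is lost. Thus,
\begin{align}\label{eq:nodiv}
\Delta^{\bm p,\sigma}=\frac1{NT}\sum_{i=1}^N f_{S_i}(1-p_i),\quad f_S(z)=F_S(z,1).
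\end{align}
By (\ref{eq:F}), $f_S$ is a polynomial of degree $T-1-|S|$ with nonnegative integer coefficients.

Let $B(\bm p)$ be the set of the adversary's best responses to $\bm p$, and let $W(\bm p)=\max_\sigma\Delta^{\bm p,\sigma}$. The pair $(\bm p,\sigma)$ is a Stackelberg equilibrium, with the base station as the leader, if $\bm p$ minimizes $W$ and $\sigma\in B(\bm p)$.

Reference \cite{game} assumes that $T$ is large for the given $\alpha$, and that $T\gg1/p_i$. We allow every $\bm p$. The proofs are unchanged if $\bm p$ is restricted to any set of distributions that contains a neighborhood of $\bm u$.

\subsection{The Model with Diversity}
In each slot, the base station independently draws a user from $\bm p$ and one of $N_{sub}\geq2$ sub-carriers from $\bm q$. The adversary jams one sub-carrier in each of at most $K$ slots, and an update sent on a jammed sub-carrier is lost. As in \cite[Thms.~5 and 6]{game}, the adversary may randomize in this model. The payoff is (\ref{eq:payoff}) in \cite{fresh}, and its $\limsup$ as $T\to\infty$ in \cite{game}, with the adversary choosing an action for each $T$. We treat both payoffs.

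\section{No Nash Equilibrium without Diversity}\label{sec:ne}
We first record the only fact about best responses that this section needs.

\begin{theorem}\label{th:one}
Every $\sigma\in B(\bm u)$ jams exactly one user, and does so in exactly $K$ slots.
\end{theorem}

\begin{proof}
Suppose that $S_i$ and $S_j$ are nonempty, with $i\neq j$. Replace them by $S_i\cup S_j$ and $\emptyset$. If an interval $I$ has $k$ slots in $S_i$ and $\ell$ slots in $S_j$, its contribution to $NT\Delta^{\bm u,\sigma}$ grows by
\begin{align*}
&x^{|I|-k-\ell}+x^{|I|}-x^{|I|-k}-x^{|I|-\ell}\\
&\qquad=x^{|I|-k-\ell}(1-x^k)(1-x^\ell).
\end{align*}
This is nonnegative, and it is positive for $I=J$, contradicting $\sigma\in B(\bm u)$. Hence at most one user is jammed. Jamming that user in an additional slot strictly increases (\ref{eq:F}), so the whole budget is used.
\end{proof}

Next, symmetry singles out the uniform schedule.

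\begin{theorem}\label{th:unif}
$W(\bm p)>W(\bm u)$ for every $\bm p\neq\bm u$.
\end{theorem}

\begin{proof}
Let $S$ be the set jammed by some best response to $\bm u$, and let $\sigma^j$ jam only user $j$, in the slots of $S$. By Theorem~\ref{th:one} and symmetry, every $\sigma^j$ is in $B(\bm u)$. The polynomial $g=f_S+(N-1)f_\emptyset$ has nonnegative coefficients and degree $T-1\geq2$, so it is strictly convex on $[0,1]$. Jensen's inequality gives
\begin{align*}
W(\bm p)\geq\frac1N\sum_{j=1}^N\Delta^{\bm p,\sigma^j}
&=\frac1{N^2T}\sum_{i=1}^Ng(1-p_i)\\
&>\frac{g(x)}{NT}=W(\bm u).\qedhere
\end{align*}
\end{proof}

We now prove the main theorem, which is \cite[Thm.~3]{game} with an explicit meaning for ``large $T$''.

\begin{theorem}\label{th:main}
If $N^K\geq T+2N$, then the model without diversity has no Nash equilibrium. In particular, for any fixed $N\geq2$ and $0<\alpha<1$, it has none once $T$ is large enough.
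\end{theorem}

\begin{proof}
Let $(\bm p,\sigma)$ be a Nash equilibrium. Then
$W(\bm p)=\Delta^{\bm p,\sigma}\leq\Delta^{\bm u,\sigma}\leq W(\bm u)$,
so $\bm p=\bm u$ by Theorem~\ref{th:unif}. By Theorem~\ref{th:one}, $\sigma$ jams one user in a set $S$ of $K$ slots. The base station cannot gain by moving probability between this user and another one. Thus $f_S(x-\epsilon)+f_\emptyset(x+\epsilon)$ has a local minimum at $\epsilon=0$, and
\begin{align}\label{eq:slopes}
f_S'(x)=f_\emptyset'(x).
\end{align}
Differentiating the geometric sum
\begin{align*}
f_\emptyset(z)=\sum_{t=1}^T\frac{1-z^t}{1-z}=\frac{T}{1-z}-\frac{z-z^{T+1}}{(1-z)^2}
\end{align*}
at $x=(N-1)/N$ gives
\begin{align*}
f_\emptyset'(x)=N^2\left(T+1-2N+(T+2N-1)x^T\right).
\end{align*}
Multiply (\ref{eq:slopes}) by $N^{T-K-2}$. The left side becomes an integer, because $f_S$ has integer coefficients and degree $T-K-1$. The right side becomes
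\begin{align*}
N^{T-K}(T+1-2N)+\frac{(T+2N-1)(N-1)^T}{N^K}.
\end{align*}
Since $N$ and $N-1$ are coprime, we conclude that
\begin{align}\label{eq:div}
N^K\ \text{divides}\ T+2N-1,
\end{align}
which is impossible when $N^K\geq T+2N$.
\end{proof}

\section{Stackelberg Equilibrium without Diversity}
The two existence theorems specify when the adversary jams. The following inequality settles this for both models at once.

\begin{theorem}\label{th:center}
Let $y>x$. Among the sets $S\subseteq J$ with $|S|\leq K$, the maximizers of $F_S(x,y)$ are exactly the centered blocks.
\end{theorem}

\begin{proof}
Adding a slot to $S$ strictly increases $F_S(x,y)$, so let $S=\{s_1<\cdots<s_K\}$. Put $\rho=y/x>1$, $c_0=\rho-1$, and $c_d=(\rho-1)^2\rho^{d-1}$ for $d\geq1$. For all integers $k\geq0$,
\begin{align*}
\rho^k=1+\sum_{d\geq0}c_d\,(k-d)^+,
\end{align*}
because the two sides agree at $k=0,1$ and have the same second differences. An interval $I$ with $|I\cap S|=k$ contributes $x^{|I|}\rho^k$ to (\ref{eq:F}), and contains both $s_j$ and $s_{j+d}$ for exactly $(k-d)^+$ indices $j$. Therefore,
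\begin{align}\label{eq:layers}
F_S(x,y)=f_\emptyset(x)+\sum_{d=0}^{K-1}c_d\sum_{j=1}^{K-d}w(s_j,s_{j+d}),
\end{align}
where $w(s,t)$ is the sum of $x^{|I|}$ over the intervals that contain $s$ and $t$.

We claim that a centered block maximizes every inner sum. Since $s_{j+d}\geq s_j+d$, we have $w(s_j,s_{j+d})\leq w(s_j,s_j+d)$, with equality exactly when $s_{j+d}=s_j+d$. Summing over the two endpoints of $I$ gives
\begin{align*}
w(s,s+d)=\frac{x^{d+1}}{(1-x)^2}\,(1-x^s)(1-x^{T-d-s}).
\end{align*}
This is strictly concave in $s$ and symmetric about $(T-d)/2$. Its sum over $K-d$ distinct integers is therefore largest when they are the integers nearest to $(T-d)/2$. For a centered block, $s_1,\ldots,s_{K-d}$ are such integers: they are consecutive, and their midpoint is at distance $|a-b|/2\leq1/2$ from $(T-d)/2$. This proves the claim.

All $c_d$ are positive, so centered blocks maximize (\ref{eq:layers}). Any maximizer must then also maximize the term $d=K-1$. This forces $s_K=s_1+K-1$ with $s_1$ nearest to $(T-K+1)/2$, which means that $S$ is a centered block.
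\end{proof}

We obtain \cite[Thm.~4]{game}, with no need for $T$ to be large.

\begin{theorem}\label{th:stack}
In the model without diversity, let $\sigma$ jam any one user in a centered block. Then $(\bm u,\sigma)$ is a Stackelberg equilibrium with the base station as the leader.
\end{theorem}

\begin{proof}
Theorem~\ref{th:unif} shows that $\bm u$ minimizes $W$. Theorem~\ref{th:one}, together with Theorem~\ref{th:center} for $y=1$, shows that $\sigma\in B(\bm u)$.
\end{proof}

\noindent\textbf{Remark (short horizons).} The condition $N^K\geq T+2N$ in Theorem~\ref{th:main} can be dropped. This goes beyond the large-$T$ setting of \cite{game}, and nothing else in this paper depends on it.

At a Nash equilibrium, (\ref{eq:slopes}) and (\ref{eq:div}) hold, and $S$ is centered by Theorem~\ref{th:center}. By reflection, take $a\leq b$. Let $h_t(z)=\sum_{d=1}^t dz^{d-1}$, so that $f_\emptyset'=\sum_{t<T}h_t$. Delete the slots of $S$ and close the gap. Each nonempty interval of the shortened horizon comes from one interval of $J$, or from $K+1$ intervals if it ends or starts at the gap. Hence $f_S'=\sum_{t<T-K}h_t+K(h_a+h_b)$, and $x$ is a root of
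\begin{align*}
P=\sum_{t=a+b+1}^{a+b+K}(h_a+h_b-h_t).
\end{align*}
If $a=0$, every summand is negative at $x$. So $a\geq1$ and $P(0)=K$, and $N-1$ divides $K$ by the rational root theorem. Also, $h_t(x)=N^2(1-(1+t/N)x^t)<N^2$, so $P(x)=0$ requires $h_a(x)<N^2/2$. Each value of $N$ now gives a contradiction.
\begin{itemize}
\item If $N=2$, then $h_1,\ldots,h_4$ equal $1,2,11/4,13/4$ at $x$. Thus $a=1$ and $b\in\{1,2\}$, and every summand is negative.
\item If $N=3$, then $K$ is even, and $a\leq3$ since $h_4(x)>9/2$. Thus $K+8\leq T+5\leq K+13$, contradicting (\ref{eq:div}).
\item If $N\geq4$, then $K\geq3$, and $a<2N$ since $3e^{-2}<1/2$. Thus $T+2N-1<K+6N<N^K$, contradicting (\ref{eq:div}).
\end{itemize}

\section{Nash Equilibrium with Diversity}
Fix a centered block $C$. Let $\sigma'$ be the strategy of \cite{game} that jams an independent, uniformly drawn sub-carrier in each slot of $C$. Let $\bar{\bm q}$ be the uniform distribution on the sub-carriers, and put $\theta=1-1/N_{sub}$. We begin with the base station.

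\begin{theorem}\label{th:bs}
The pair $(\bm u,\bar{\bm q})$ minimizes (\ref{eq:payoff}) against $\sigma'$.
\end{theorem}

\begin{proof}
For every $\bm q$, an update sent in a slot of $C$ survives with probability $\theta$, independently of the other slots. Hence
\begin{align*}
\Delta^{\bm p,\bm q,\sigma'}=\frac1{NT}\sum_{i=1}^NF_C(1-p_i,\,1-\theta p_i).
\end{align*}
Since $1-\theta p_i=(1-\theta)+\theta(1-p_i)$, the summands are the values at $1-p_i$ of a single polynomial with nonnegative coefficients. This polynomial is convex on $[0,1]$, so $\bm p=\bm u$ minimizes the sum by Jensen's inequality.
\end{proof}

Combining this with Theorem~\ref{th:center} gives \cite[Thm.~6]{game}.

\begin{theorem}\label{th:divne}
In the model with diversity, $(\bm u,\bar{\bm q},\sigma')$ is a Nash equilibrium, both for the finite-horizon payoff (\ref{eq:payoff}) and for its $\limsup$ as $T\to\infty$.
\end{theorem}

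\begin{proof}
Against $(\bm u,\bar{\bm q})$, an adversary that jams in the slots of a set $S$ obtains $F_S(x,1-\theta/N)/T$, whichever sub-carriers it selects. Since $1-\theta/N>x$, Theorem~\ref{th:center} shows that $S=C$ is optimal. A randomized adversary obtains an average of such values, and so does no better. With Theorem~\ref{th:bs}, this gives
\begin{align*}
\Delta^{\bm u,\bar{\bm q},\sigma}\leq\Delta^{\bm u,\bar{\bm q},\sigma'}\leq\Delta^{\bm p,\bm q,\sigma'}
\end{align*}
for all $\bm p$, $\bm q$ and $\sigma$. These inequalities hold at every horizon with $T\geq3$ and $K\geq1$, so they also hold for the $\limsup$.
\end{proof}

\end{document}
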